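# Sharp Thresholds for Column-wise Rescaling of Gaussian von Neumann Problems

Claude

*Autonomous unpublished manuscript*

The column-wise rescaling von Neumann algorithm of Li, Roos, and Terlaky rescales a column after proving that its variable is small in every solution in the unit cube. We determine how often such a bound exists for a feasible problem with a standard Gaussian $m\times n$ matrix. For fixed $\theta\in(0,1]$ and $|m-n/2|\le\sqrt n\ln n$, the probability that the problem is feasible and has a valid bound below $\theta$ is asymptotic to $2\theta(\theta+2)\binom nm2^{-n}\ln n$. If rows are added one at a time, then with high probability the first such bound appears $(2\theta(\theta+2)+o(1))\ln n$ rows before feasibility is lost. For the last feasible problem the smallest valid bound has order $1/\ln n$, and we find its limit distribution.

## 1 Introduction

For an $m\times n$ matrix $A$, the von Neumann problem asks for a solution of

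$$Ax=0,\quad e^Tx=1,\quad x\ge0, \tag{1}$$

where $e$ is the vector of ones. Li, Roos, and Terlaky [8] solve it by adapting the method of Chubanov [4, 12]. Their von Neumann Procedure (vNP) either settles the problem or finds bounds $x_j\le d_j$, at least one with $d_j\le\frac12$, that hold for all solutions of

$$Ax=0,\quad 0\le x\le e. \tag{2}$$

The columns whose bounds do not exceed a threshold $\theta$ are then rescaled. If all $n$ bounds drop below 1, then (1) is infeasible [8, Lemma 2].

Three formulas for $d_j$ are compared in [8]. No formula can give less than

$$\sigma_j:=\max\{x_j: x\text{ solves (2)}\}.$$

We put $\sigma=\sigma(A):=\min_j\sigma_j$. The algorithm is tested in [8] on random matrices with $m=n/2$, the ratio at which feasibility and infeasibility are equally likely. This suggests a question. *How often does a feasible random problem have any column that may be rescaled?* If this is rare, then one bound below 1 is almost as good an evidence of infeasibility as $n$ of them.

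The number $\sigma$ is also a condition measure. It is a variant of a measure of Ye [16], whose behavior on Gaussian data was studied by Todd, Tunçel, and Ye [13]. Peña and Soheili [11] bound the number of rescalings in terms of $\ln(1/\sigma)$, and they bound $\sigma$ from below by Goffin's measure when the columns are normalized. Together with the average-case analysis of Bürgisser, Cucker, and Lotz [2], this leads to an upper bound of order $\ln n$ for the mean of $\ln(1/\sigma)$ on feasible instances. Estimates of this kind cannot distinguish $\sigma=1$ from $\sigma=1/n$. Peña and Soheili [10] observed that their implementation solves most naively generated random instances without rescaling. We know of no earlier result on the probability that $\sigma=1$.

We answer the question for matrices with independent standard Gaussian entries. Let $\beta:=\binom nm2^{-n}$, so that $\beta=O(n^{-1/2})$, and fix $\theta\in(0,1]$. We prove the following as $n\to\infty$.

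* If $|m-n/2|\le\sqrt n\ln n$, then (1) is feasible with $\sigma<\theta$ with probability $(2\theta(\theta+2)+o(1))\beta\ln n$. For other $m$ this probability is smaller than any power of $n$ (Theorem 5.1).
* If $m=n/2+O(\sqrt n)$, then the feasible instances contribute $(5+o(1))\beta\ln n$ to the mean of $\ln(1/\sigma)$. So the order $\ln n$ is replaced by $\ln n/\sqrt n$, with the exact constant (Theorem 5.2).
* Suppose that rows are added one at a time. With high probability, the first column has $\sigma_j<\theta$ about $2\theta(\theta+2)\ln n$ rows before feasibility is lost, and almost all columns do so about $2\theta^2\ln n$ rows before. For the last feasible problem, $4\sigma\ln n$ has an explicit limit distribution (Theorem 5.3).

These results come from a description of the feasible cone near $m=n/2$ (Theorem 3.1). After normalization, its projections onto all sets of a bounded number of coordinates are close to Euclidean balls cut by the orthant. One vector and one number determine all these balls.

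Our tools have well-known sources. Leaving out a few inequalities is the cavity method, applied to the perceptron by Mézard [9]. The truncated Gaussian distribution of the slacks is familiar in that literature [7]. Lemma 2 is a form of the Dvoretzky–Milman theorem. The relation between the squared width of a cone and the number of random equations that it can absorb is due to Gordon [6] and to Amelunxen, Lotz, McCoy, and Tropp [1]. The mean intrinsic volumes of such random cones are analyzed in [5]. For the orthant, the results of [1, 6] locate the loss of feasibility to within order $\sqrt n$ rows. Our question requires control of all coordinates at once within the last $O(\ln n)$ rows.

Section 2 fixes notation and collects the tools. Section 3 describes the feasible cone, and Section 4 derives estimates for the $\sigma_j$. The main theorems are proved in Section 5 and applied to the algorithm in Section 6.

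## 2 Preliminaries

A Gaussian vector or matrix always has independent $N(0,1)$ entries. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, coordinatewise for vectors. The closed Euclidean ball is $B(c,\varrho)$, and it is empty if $\varrho<0$. The *width* of a nonempty compact set $T$ is

$$w(T):=\mathbb E\max_{y\in T}h^Ty\ \ge 0,$$

where $h$ is Gaussian. We denote the norm of a Gaussian vector in $\mathbb R^k$ by $\chi_k$.

**Lemma 1.**

*(a) [15] For independent Gaussian $g_1,\dots,g_N\in\mathbb R^p$, the probability that some $y\ne0$ satisfies all inequalities $g_i^Ty\ge0$ is $2^{-(N-1)}\sum_{i<p}\binom{N-1}{i}$. Almost surely, if such a $y$ exists, then the inequalities can be satisfied strictly.*

*(b) [14] If $F$ is $\ell$-Lipschitz and $h$ is Gaussian, then $\mathbb P(|F(h)-\mathbb EF(h)|>t)\le2\exp(-t^2/(2\ell^2))$. In particular, $\mathbb P(|\chi_k-\sqrt k|>1+t)\le2\exp(-t^2/2)$.*

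*(c) [14] For $N\ge p$, all singular values of a Gaussian $N\times p$ matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$.*

*(d) [6] If $T$ is a closed subset of the unit sphere and $t:=\sqrt k-1-w(T)>0$, then a uniformly distributed subspace of codimension $k$ meets $T$ with probability at most $\exp(-t^2/2)$.*

*(e) [3] If $T$ is a nonempty closed subset of the unit sphere, then $\mathbb P(|\max_{y\in T}h^Ty|\le t)\le4t(w(T)+1)$.*

Let $p:=n-m$, and let $G$ be a Gaussian $n\times p$ matrix with rows $g_j^T$. The range of $G$ and the null space of $A$ are both uniformly distributed subspaces of dimension $p$. We may therefore write the solutions of $Ax=0$ as $x=Gy$. By Lemma 1(a), almost surely (1) is feasible exactly when $\sigma>0$.

Unless stated otherwise, $n\to\infty$ and $m$ is any function of $n$ with

$$|m-n/2|\le\sqrt n\ln n. \tag{3}$$

The estimates are therefore uniform over this range. In it, $\beta\ge\exp(-3\ln^2n)$ for large $n$.

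An event is *negligible* if its probability is at most $\exp(-c\ln^4n)$ for some constant $c>0$ and all large $n$. Such a probability is $o(\beta n^{-C})$ for every $C$. We will take unions of polynomially many negligible events that share the same $c$. We fix an integer $r\ge2$, on which constants may depend, and put

$$s:=\sqrt{2\ln n},\qquad \eta:=n^{-1/10},\qquad\varepsilon:=n^{-1/20},\qquad\delta:=n^{-1/25}.$$

A set of small diameter has almost round Gaussian images.

**Lemma 2.** *Let $T\subset\mathbb R^p$ be a fixed compact set of diameter at most $\eta$, and let $y_0\in T$. Let $H$ be a Gaussian $k\times p$ matrix with $k\le\ln^7n$. Outside a negligible event,*

$$B(Hy_0,w(T)-\varepsilon)\subseteq H\operatorname{conv}T\subseteq B(Hy_0,w(T)+\varepsilon).$$

*Proof.* For a unit vector $v$, let $F(v):=\max_{y\in T}v^TH(y-y_0)$. This is an $\eta$-Lipschitz function of the Gaussian vector $H^Tv$, and its mean is $w(T)$. So it differs from $w(T)$ by more than $\varepsilon/2$ with probability at most $2\exp(-n^{1/10}/8)$.

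Apply this on an $\varepsilon/(2n)$-net of the sphere with $\exp(O(\ln^8n))$ points. Outside a negligible event $\|H\|\le n$, so $F$ is $n$-Lipschitz in $v$. Hence $|F(v)-w(T)|\le\varepsilon$ for all unit $v$. Since $F$ is the support function of $H\operatorname{conv}T-Hy_0$, the inclusions follow. □

## 3 The cone of feasible solutions

For $R\subset\{1,\dots,n\}$ with $|R|\le r$, we omit the inequalities indexed by $R$ and define

$$K_R:=\{y\in\mathbb R^p:g_i^Ty\ge0\text{ for }i\notin R\},\qquad S_R:=\{y\in K_R:\|y\|=1\}.$$

If $S_R\ne\emptyset$, let $w_R:=w(S_R)$, and let $y_R$ be the lexicographically smallest point of $S_R$. Otherwise let $y_R$ be a fixed unit vector. These objects are independent of the submatrix $G_R$ formed by the omitted rows.

For $R=\emptyset$ we write $K$, $S$, and $w$. Thus (1) is feasible if and only if $S\neq\emptyset$, and in that case

$$\sigma_j=\max_{y\in S}\frac{g_j^Ty}{\|Gy\|_\infty}. \tag{4}$$

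### 3.1 The diameter

**Lemma 3.** *Outside a negligible event, every $S_R$ with $|R|\le r$ has diameter at most $\eta$.*

*Proof.* Fix $R$. Let $N:=n-|R|$, and let $G'$ consist of the $N$ remaining rows. We first show that all nonnegative unit vectors in the range of $G'$ have almost the same coordinate sum. Put $u:=e/\sqrt N$, $\alpha:=1/\sqrt\pi$, $\gamma:=n^{-0.22}$, and

$$T:=\{x\in\mathbb R^N:x\ge0,\ \|x\|=1,\ |u^Tx-\alpha|\ge\gamma\}.$$

For Gaussian $h$, let $\hat h:=h^+/\|h^+\|$, or any unit vector if $h^+=0$. Every $x\in T$ satisfies

$$h^Tx\le(h^+)^Tx=\|h^+\|\left(1-\tfrac12\|x-\hat h\|^2\right).$$

We have $\mathbb Eh_i^+=1/\sqrt{2\pi}$ and $\mathbb E(h_i^+)^2=\frac12$. By Chebyshev's inequality, for large $n$ both $\|h^+\|\ge\sqrt N/2$ and $|u^T\hat h-\alpha|\le\gamma/2$ hold with probability at least $\frac12$. In that case $\|x-\hat h\|\ge\gamma/2$ on $T$. Therefore

$$w(T)\le\sqrt{N/2}-\gamma^2\sqrt N/32.$$

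The range of $G'$ has codimension $m-|R|$, whose square root is $\sqrt{N/2}+O(\ln n)$. Since $\gamma^2\sqrt N$ has order $n^{0.06}$, Lemma 1(d) shows that the range misses $T$ outside a negligible event.

Now let $x,x'$ be nonnegative unit vectors in the range, with midpoint $z$. None of $x$, $x'$, and $z/\|z\|$ lies in $T$, so $\alpha-\gamma\le u^Tz\le(\alpha+\gamma)\|z\|$. Hence

$$\|x-x'\|^2=4(1-\|z\|^2)=O(\gamma).$$

By Lemma 1(c), the condition number of $G'$ is at most 10 outside a negligible event. The normalized preimages of $x$ and $x'$ are then at distance at most $20\|x-x'\|=O(n^{-0.11})$. □

When Lemma 3 applies, every point of $\operatorname{conv}S_R$ lies in $K_R$ and has norm between $1-\eta$ and 1.

### 3.2 The width

Define the nondecreasing function

$$\Psi_R(t):=\beta^{-1}\,\mathbb P(S_R\ne\emptyset,\ w_R<t).$$

The next lemma says that, near zero, the distribution of the squared width is asymptotically $\beta$ times Lebesgue measure.

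**Lemma 4.** *For $|R|\le r$ we have $\Psi_R(t)=O(1+t^2)$ uniformly for $0\le t\le\ln^3n$, and*

$$\Psi_R(t)=t^2+o(1+t^2)\quad\text{uniformly for }0\le t\le\ln n.$$

*Proof.* Let $H$ be an independent Gaussian $k\times p$ matrix with $1\le k\le\ln^7n$. Applying Lemma 1(a) in $\mathbb R^p$ and in $\ker H$, with $N=n-|R|$, gives

$$\mathbb P(S_R\ne\emptyset,\ K_R\cap\ker H=\{0\})=2^{-(N-1)}\sum_{i=p-k}^{p-1}\binom{N-1}{i}=(1+o(1))k\beta.$$

Here we used that changing $N$ or $i$ by one changes a term by a factor $1+O(\ln n/\sqrt n)$.

The variable $\chi_k=\|Hy_R\|$ is independent of $G$. By Lemmas 2 and 3, outside a negligible event the following implications hold when $S_R\ne\emptyset$:

$$w_R<\chi_k-\varepsilon\ \Longrightarrow\ K_R\cap\ker H=\{0\}\ \Longrightarrow\ w_R<\chi_k+\varepsilon. \tag{5}$$

Consequently, uniformly in $k$,

$$\mathbb E\Psi_R(\chi_k-\varepsilon)\le(1+o(1))k,\qquad \mathbb E\Psi_R(\chi_k+\varepsilon)\ge(1-o(1))k. \tag{6}$$

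For $k=\lceil(t+4)^2\rceil$ we have $\mathbb P(\chi_k-\varepsilon\ge t)\ge\frac12$, so (6) gives the first claim. When $k=O(\ln^2n)$, arguments above $\ln^3n$ contribute $o(1)$ to the expectations in (6), because $\Psi_R\le1/\beta$.

For the second claim, it suffices to treat sequences $t=t_n\le\ln n$ that tend to infinity or to a finite limit.

Suppose that $t\to\infty$, and fix $\gamma\in(0,1)$. The first inequality of (6), with $k=\lceil(1+\gamma)t^2\rceil$, gives $\Psi_R(t)\le(1+\gamma+o(1))t^2$. For $k=\lfloor(1-\gamma)t^2\rfloor$, the first claim and Lemma 1(b) give $\mathbb E\Psi_R(\chi_k+\varepsilon)\le\Psi_R(t)+o(1)$. So the second inequality of (6) yields $\Psi_R(t)\ge(1-\gamma-o(1))t^2$.

For bounded $t$ we use Helly's selection theorem. Every subsequence has a further subsequence on which $\Psi_R$ converges to a nondecreasing function $\Psi(t)=O(1+t^2)$ at its continuity points. Dominated convergence in (6) gives $\mathbb E\Psi(\chi_k)=k$ for all $k\ge1$. Put $D(u):=\Psi(\sqrt u)-u$. Taking $k=2i+2$, we obtain

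$$\int_0^\infty D(u)\,u^i\exp(-u/2)\,du=0\qquad(i=0,1,\dots).$$

The Laplace transform of $D$ is analytic in the right half-plane, and it vanishes at $\frac12$ together with all its derivatives. Thus $D=0$ almost everywhere, and monotonicity gives $\Psi(t)=t^2$. Monotone functions with a continuous limit converge uniformly on bounded intervals. □

### 3.3 Projections onto a few coordinates

The vector $\zeta^R:=G_Ry_R$ is Gaussian and independent of the rows outside $R$. Define

$$\xi_j:=g_j^Ty_{\{j\}},\qquad W_R:=w_R^2-\|(\zeta^R)^-\|^2,\qquad \Delta:=\delta(1+w^2).$$

Write $\xi_R=(\xi_j)_{j\in R}$. For $z\ge0$ let

$$\varphi_j(z):=(z-\xi_j)^2-(\xi_j^-)^2=(z-\xi_j^+)^2+2z\xi_j^-.$$

One may regard $\varphi_j(z)$ as the cost of giving coordinate $j$ the value $z$, and $w^2$ as the available budget.

**Theorem 3.1.** *Assume (3). Outside a negligible event, $\|\xi\|_\infty\le\ln^2n$, and the following statements hold for all $R$ with $1\le|R|\le r$.*

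*(a) If $S_R\ne\emptyset$ and $W_R\ge1$, then $S\ne\emptyset$.*

*(b) If $S\ne\emptyset$, then $|W_R-w^2|\le\Delta$ and $\|\zeta^R-\xi_R\|_\infty\le\varepsilon$.*

*(c) Every $y\in S$ satisfies $\sum_{j\in R}\varphi_j(g_j^Ty)\le w^2+\Delta$.*

*(d) If $S\neq\emptyset$, $z\ge0$, and $\sum_{j\in R}\varphi_j(z_j)\le w^2-\Delta$, then $z=\lambda G_Ry$ for some $y\in S$ and $\lambda\in[1-\eta,1]$.*

*Proof.* Each $\xi_j$ is standard normal, which gives the bound on $\|\xi\|_\infty$. Fix $R$. We may assume that $S_R$ is nonempty and has diameter at most $\eta$. We discard negligible events as they arise.

Let $h$ be an independent Gaussian vector, and let $H$ be $G_R$ with the extra row $h^T$. Write $Hy_R=(\zeta,\tau)$, so that $\zeta=\zeta^R$, and put $\nu:=\|\zeta^-\|$. All coordinates of $(\zeta,\tau)$ are at most $\ln^2n$ in absolute value. Conditioning on the rows outside $R$, Lemma 2 gives

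$$B((\zeta,\tau),w_R-\varepsilon)\subseteq H\operatorname{conv}S_R\subseteq B((\zeta,\tau),w_R+\varepsilon). \tag{7}$$

If $W_R\ge1$, then $w_R-\varepsilon\ge\nu$. So $(\zeta^+,\tau)$ has a preimage in $\operatorname{conv}S_R$, and this preimage is a nonzero point of $K$. This proves (a).

For $j\in R$, the vectors $y_R$ and $y_{\{j\}}$ are independent of $g_j$. Whenever $S_{\{j\}}\ne\emptyset$, both lie in $S_R$. Given the other rows, $\zeta_j-\xi_j$ is then centered normal with variance at most $\eta^2$. Since $S\subseteq S_{\{j\}}$, this proves the second part of (b).

Now assume that $S\ne\emptyset$, and let $M:=\max_{y\in S}h^Ty$. Given $G$, the variable $M-\tau=\max_{y\in S}h^T(y-y_R)$ is $\eta$-Lipschitz in $h$ and has mean $w$. Hence $|M-\tau-w|\le\varepsilon$. We claim that

$$\left|w_R-\sqrt{w^2+\nu^2}\right|\le3\varepsilon(1+w). \tag{8}$$

A point $y$ attaining $M$ has $G_Ry\ge0$, so $\|G_Ry-\zeta\|\ge\nu$. The right inclusion of (7) gives $(M-\tau)^2+\nu^2\le(w_R+\varepsilon)^2$. Therefore $\sqrt{w^2+\nu^2}\le w_R+2\varepsilon$.

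The other direction of (8) is immediate if $w_R-\varepsilon<\nu$. Otherwise put $t:=\sqrt{(w_R-\varepsilon)^2-\nu^2}$. The left inclusion of (7) gives $(\zeta^+,\tau+t)=\lambda Hy$ with $y\in S$ and $\lambda\in[1-\eta,1]$. Thus

$$\tau+t\le\lambda M\le M+\eta|M|.$$

As $|M|\le w+\varepsilon+\ln^2n$, we get $t\le w+2\varepsilon+\eta w$. Substituting this in $w_R=\varepsilon+\sqrt{t^2+\nu^2}$ proves (8).

Since $\nu=O(\ln^2n)$ and $\varepsilon\ln^2n=o(\delta)$, inequality (8) implies the first part of (b).

Finally, let $\varrho:=\sqrt{w^2+\|\xi_R^-\|^2}$. By (7), (8), and (b), there is a constant $C$ such that

$$B(\xi_R,\varrho-C\varepsilon(1+w))\subseteq G_R\operatorname{conv}S_R\subseteq B(\xi_R,\varrho+C\varepsilon(1+w)).$$

For $z\ge0$ we have

$$\sum_{j\in R}\varphi_j(z_j)-w^2=\|z-\xi_R\|^2-\varrho^2.$$

Both $\varrho\,\varepsilon(1+w)$ and $\varepsilon^2(1+w)^2$ are $o(\Delta)$, so the right inclusion gives (c). In (d) we have $\varrho-\|z-\xi_R\|\ge\Delta/(2\varrho)\ge C\varepsilon(1+w)$. Hence $z$ has a preimage in $\operatorname{conv}S_R$. That preimage lies in $K$ because $z\ge0$, and normalizing it proves (d). □

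## 4 Bounds for feasible solutions

### 4.1 The tightest bounds

For $u\ge0$ define

$$f(t,u):=t+\sqrt{u+(t^-)^2}.$$

This function is continuous and nondecreasing in both arguments. The value $f(\xi_j,u)$ is the largest $z\ge0$ with $\varphi_j(z)\le u$. Let $\xi_{(r)}$ denote the $r$-th largest coordinate of $\xi$.

**Lemma 5.** *Outside a negligible event, the following hold for all $j$ whenever (1) is feasible. If $w^2\ge\Delta$ and $a\ge\|\xi\|_\infty$, then*

$$\sigma_j\ge\min\left\{1,\frac{f(\xi_j,w^2-\Delta)}{a+\sqrt{2\Delta}}\right\}\ge\min\left\{1,\frac{\sqrt{w^2-\Delta+a^2}-a}{a+\sqrt{2\Delta}}\right\}. \tag{9}$$

*If the denominator below is positive, then*

$$\sigma_j\le\frac{f(\xi_j,w^2+\Delta)}{\xi_{(r)}-\sqrt{(w^2+\Delta)/r}}. \tag{10}$$

*Proof.* Theorem 3.1(d) with $R=\{j\}$ gives $y\in S$ such that $x=Gy$ has $x_j\ge f(\xi_j,w^2-\Delta)$. Then $\varphi_j(x_j)\ge w^2-\Delta$. For each $l\ne j$, Theorem 3.1(c) with $R=\{j,l\}$ yields

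$$(x_l-\xi_l^+)^2\le\varphi_l(x_l)\le2\Delta.$$

Thus $x_l\le a+\sqrt{2\Delta}$ for all $l\neq j$, and (9) follows from (4).

For (10), take any $x=Gy$ with $y\in S$. Theorem 3.1(c) with $R=\{j\}$ gives $x_j\le f(\xi_j,w^2+\Delta)$. Apply it also to the indices of the $r$ largest coordinates of $\xi$. One of these indices $l$ has $(x_l-\xi_l^+)^2\le(w^2+\Delta)/r$. Hence $\|x\|_\infty$ is at least the denominator in (10). □

### 4.2 Extreme coordinates

To apply Lemma 5 we need the extreme coordinates of $\xi$ on the rare event that $w$ is small.

**Lemma 6.** *For fixed $\gamma,c>0$,*

$$\mathbb P\left(S\ne\emptyset,\ \|\xi\|_\infty>(1+\gamma)s,\ w^2\le c\|\xi\|_\infty^2\right)=o(\beta).$$

*Proof.* On this event choose $j$ with $|\xi_j|=\|\xi\|_\infty$. Outside a negligible event, Theorem 3.1 gives $|\xi_j|\le\ln^2n$ and

$$w_{\{j\}}^2\le w^2+\Delta+\xi_j^2<(c+2)\xi_j^2.$$

The variable $\xi_j$ is independent of $S_{\{j\}}$. By Lemma 4 and a union bound over $j$, the probability is at most

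$$O(n\beta)\,\mathbb E\left[(1+\xi_1^2)\,\mathbf 1\{|\xi_1|>(1+\gamma)s\}\right]+o(\beta).$$

The expectation equals $n^{-(1+\gamma)^2+o(1)}$. □

We call $\xi$ *regular* if, in probability, $\|\xi\|_\infty/s\to1$ and

$$\frac{\ln\#\{j:\pm\xi_j\ge as\}}{\ln n}\to1-a^2$$

for each fixed $a\in(0,1)$ and each choice of sign. Regularity implies $\xi_{(r)}/s\to1$ and $\min_j\xi_j/s\to-1$. It is preserved when each coordinate is changed by at most $\varepsilon$.

**Lemma 7.** *The vector $\xi$ is regular in each of the following cases:*

*(a) conditionally on $\mathcal E_c:=\{S\ne\emptyset,\ w^2<cs^2\}$, for fixed $c>0$;*

*(b) without conditioning, for $m=m_0:=\lceil n/2-\sqrt n\ln n\rceil$.*

*Proof.* (a) By Lemma 4, $\mathbb P(\mathcal E_c)=(1+o(1))\beta cs^2$. Lemma 6 then gives $\|\xi\|_\infty\le(1+o(1))s$ in conditional probability.

Let $|R|\in\{1,2\}$. By Theorem 3.1(a) and (b), up to a negligible event,

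$$\{S_R\ne\emptyset,\ 1\le W_R<cs^2-1\}\subseteq\mathcal E_c\subseteq\{S_R\ne\emptyset,\ -1\le W_R<cs^2+1\}.$$

Condition on a value of $\zeta^R$ in $[-3s,3s]^R$. The first and last events then require $w_R^2$ to lie in an interval of $[0,\infty)$ with length $cs^2+O(1)$ and endpoints $O(s^2)$. By independence and Lemma 4, both have conditional probability $(1+o(1))\beta cs^2$. Hence, uniformly over Borel sets $Q\subseteq[-3s,3s]^R$,

$$\mathbb P(\zeta^R\in Q\mid\mathcal E_c)=(1+o(1))\,\mathbb P(\zeta^R\in Q)+o(n^{-2}). \tag{11}$$

Fix $a\in(0,1)$, and let $I$ be $[as,2s]$ or $[-2s,-as]$. Its Gaussian measure is $q=n^{-a^2+o(1)}$. Enlarging $I$ by $\varepsilon$ at both ends multiplies $q$ by $1+o(1)$, since $\varepsilon s\to0$.

Let $Z$ be the number of $j$ with $\xi_j\in I$. From (11) and Theorem 3.1(b),

$$\mathbb E[Z\mid\mathcal E_c]=(1+o(1))nq,\qquad\mathbb E[Z(Z-1)\mid\mathcal E_c]\le(1+o(1))n^2q^2.$$

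As $nq\to\infty$, Chebyshev's inequality gives $Z/(nq)\to1$ in conditional probability. This proves (a).

(b) A union bound gives $\|\xi\|_\infty\le(1+o(1))s$ in probability. By Lemma 1(a) and Hoeffding's inequality, $\mathbb P(S=\emptyset)=o(n^{-2})$ at $m=m_0$. Since $\zeta^R$ is Gaussian, Theorem 3.1(b) gives the same two moment estimates without conditioning. □

## 5 Thresholds for rescaling

### 5.1 A fixed number of rows

**Theorem 5.1.** *Let $A$ be a Gaussian $m\times n$ matrix, and fix $\theta\in(0,1]$. Uniformly for $|m-n/2|\le\sqrt n\ln n$,*

$$\mathbb P\big(\text{(1) is feasible and }\sigma<\theta\big)=\big(2\theta(\theta+2)+o(1)\big)\binom nm2^{-n}\ln n.$$

*For all other $1\le m<n$, this probability is at most $\exp(-\ln^2n)$ when $n$ is large.*

*Proof.* We start with the upper bound and ignore negligible events. If $a\ge\max\{\|\xi\|_\infty,1\}$ and $w\ge3a$, then $\Delta\le2\delta w^2$, and (9) gives $\sigma=1$ for large $n$. So a feasible problem with $\sigma<1$ has

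$$w<3\max\{\|\xi\|_\infty,1\}.$$

Fix $\gamma>0$ and put $a:=(1+\gamma)s$. By Lemma 6, the case $\|\xi\|_\infty>a$ contributes $o(\beta)$ to the probability. In the remaining case $w<3a$, so $a\sqrt\Delta=o(1)$. If $\sigma<\theta$, then either $w^2<\Delta$ or, by (9),

$$\sqrt{w^2-\Delta+a^2}<(1+\theta)a+\sqrt{2\Delta}.$$

In both cases $w^2<\theta(\theta+2)a^2+o(1)$. Lemma 4 now gives, uniformly in $\theta\in(0,1]$,

$$\mathbb P(0<\sigma<\theta)\le(1+o(1))(1+\gamma)^2\,\theta(\theta+2)s^2\beta+o(\beta). \tag{12}$$

For the lower bound, fix $0<c<\theta(\theta+2)$. Choose $r>c$ so large that

$$\frac{\sqrt{1+c}-1}{1-\sqrt{c/r}}<\theta.$$

Condition on $\mathcal E_c$, and apply (10) to the index of the smallest coordinate of $\xi$. By Lemma 7(a), we have $\sigma<\theta$ with conditional probability tending to 1. Hence

$$\mathbb P(0<\sigma<\theta)\ge(1-o(1))cs^2\beta.$$

Letting $\gamma\downarrow0$ and $c\uparrow\theta(\theta+2)$ proves the first statement.

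For $m>n/2+\sqrt n\ln n$, Lemma 1(a) and Hoeffding's inequality bound the probability of feasibility by $\exp(-(2-o(1))\ln^2n)$. For $m<m_0$, adding rows cannot increase $\sigma$, so it suffices to bound $\mathbb P(\sigma<1)$ at $m_0$. There both $\beta$ and the probability of infeasibility are at most $\exp(-(2-o(1))\ln^2n)$. The first statement with $\theta=1$ completes the proof. □

**Theorem 5.2.** *If $A$ is Gaussian and $m=n/2+O(\sqrt n)$, then*

$$\mathbb E\big[\ln(1/\sigma)\,;\ \sigma>0\big]=(5+o(1))\binom nm2^{-n}\ln n.$$

*Proof.* The expectation equals $\int_0^1\mathbb P(0<\sigma<\theta)\,d\theta/\theta$, and $\int_0^12(\theta+2)\,d\theta=5$. Theorem 5.1 and Fatou's lemma give the lower bound. By (12), the integral over $[n^{-3},1]$ is at most $(5(1+\gamma)^2+o(1))\beta\ln n$ for every fixed $\gamma>0$.

It remains to treat $\theta<n^{-3}$. Suppose that $S\neq\emptyset$ and $\sigma_j<\theta$. Let $G'$ be $G$ without row $j$, and let $M_j:=\max\{g_j^Ty:y\in S_{\{j\}}\}$. Then $M_j\ge0$, and a maximizer lies in $S$. By (4), $M_j<\theta\|G'\|$.

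Given $G'$, Lemma 1(e) bounds the probability of $0\le M_j<\theta\|G'\|$ by $4\theta\|G'\|(\sqrt n+1)$. Since $\mathbb E\|G'\|=O(\sqrt n)$, summing over $j$ gives $\mathbb P(0<\sigma<\theta)=O(n^2\theta)$. The remaining integral is thus $O(1/n)$, which is $o(\beta\ln n)$. □

### 5.2 Adding rows

Let $A_m$ consist of the first $m$ rows of a Gaussian $n\times n$ matrix. Let $m^*$ be the largest $m$ for which (1) is feasible with $A=A_m$. By Lemma 1(a), $m^*$ is binomial with parameters $n-1$ and $\frac12$. It fluctuates on the scale $\sqrt n$, but its distance from the first valid bound is much more concentrated.

**Theorem 5.3.** *(a) Fix $\theta\in(0,1]$ and $c>0$. Let $J$ be the number of columns with $\sigma_j<\theta$ in the problem with $m^*-\lfloor c\ln n\rfloor$ rows. With probability tending to 1,*

$$J=\begin{cases}0&\text{if }c>2\theta(\theta+2),\\[2pt] n^{\,1-\left(\frac{c-2\theta^2}{4\theta}\right)^2+o(1)}&\text{if }2\theta^2<c<2\theta(\theta+2),\\[2pt] n-o(n)&\text{if }c<2\theta^2.\end{cases}$$

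*(b) For every $u\ge0$,*

$$\mathbb P\big(4\sigma(A_{m^*})\ln n\le u\big)\to\mathbb E\min\{u,\chi_1^2\}.$$

*Proof.* The null spaces of the $A_m$ form a uniformly distributed flag. So do the spans of the first $n-m$ columns of one Gaussian $n\times n$ matrix. We use this matrix to define the objects of Section 3 for all $m$ at once, and mark them by a superscript $(m)$. Lemma 5 holds simultaneously for all $m$ in the range (3). The row numbers in the theorem lie in that range with probability tending to 1.

After padding vectors with zeros, $S^{(m)}_{\{j\}}\subseteq S^{(m_0)}_{\{j\}}$ for $m\ge m_0$. All these sets are independent of row $j$. As in the proof of Theorem 3.1(b), Lemma 3 gives $\|\xi^{(m)}-\xi^{(m_0)}\|_\infty\le\varepsilon$ for all feasible $m$ in the range, outside a negligible event. By Lemma 7(b), $\xi$ is therefore regular at both of the random row numbers in the theorem.

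Next we determine the width. Fix $m$. Multiplying the first $p=n-m$ columns on the right by an independent uniformly distributed orthogonal matrix changes neither their distribution nor $w^{(m)}$. So, jointly with $w^{(m)}$, the events $\{m^*\ge m+k\}$ are distributed as the events $\{K\cap\ker H_k\ne\{0\}\}$. Here $H_k$ consists of the first $k$ rows of an independent Gaussian matrix. Put $\chi_k=\|H_ky_\emptyset\|$.

(a) Let $k=\lfloor c\ln n\rfloor$, and fix $\gamma\in(0,1)$. By (5), outside a negligible event, $m^*=m+k$ forces

$$\chi_k-\varepsilon\le w^{(m)}<\chi_{k+1}+\varepsilon.$$

Suppose that also $|w^{(m)}/\sqrt k-1|>\gamma$. Then $\chi_k$ or $\chi_{k+1}$ differs from $\sqrt k$ by more than $\gamma\sqrt k/2$. Call this last event $\mathcal B$. Its probability is exponentially small in $k$, so Lemma 4 and the Cauchy–Schwarz inequality give

$$\mathbb P\left(m^*=m+k,\ |w^{(m)}/\sqrt k-1|>\gamma\right)\le\beta\,\mathbb E[\Psi_\emptyset(\chi_{k+1}+\varepsilon);\mathcal B]+o(\beta)=o(\beta).$$

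The values of $\beta$ over the range (3) sum to $1-o(1)$. Summing over $m$ shows that, at row number $m^*-k$, we have $w^2/s^2\to c/2$ in probability.

Apply (9) and (10), with $r$ arbitrarily large. In probability and uniformly in $j$,

$$\sigma_j=\min\{1,\ f(\xi_j/s,\,c/2)+o(1)\}.$$

The function $f(\cdot,c/2)$ is continuous and strictly increasing. If $c<2\theta^2$, then $f(0,c/2)<\theta$, and regularity gives $J=n-o(n)$.

If $c>2\theta^2$, then $f(-a,c/2)=\theta$ for $a=(c-2\theta^2)/(4\theta)>0$. Regularity gives $J=n^{1-a^2+o(1)}$ when $a<1$, and $J=0$ when $a>1$. The condition $a>1$ is the same as $c>2\theta(\theta+2)$.

(b) By (5) with $k=1$, the quantity $\beta^{-1}\mathbb P(m^*=m,\ w^{(m)}<\sqrt u)$ lies, up to $o(1)$, between the two numbers

$$\mathbb E\,\Psi_\emptyset\big(\min\{\sqrt u,\ \chi_1\pm\varepsilon\}\big).$$

By Lemma 4, both tend to $\mathbb E\min\{u,\chi_1^2\}$. Summing over $m$ shows that this is the limit distribution function of $w^2$ at row number $m^*$. It is continuous, vanishes at 0, and tends to 1 at infinity.

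Thus $w$ is bounded away from zero and infinity in probability, and $\Delta\to0$. By regularity, (9) and (10) now give

$$\sigma(A_{m^*})=(1+o(1))\frac{\sqrt{w^2+s^2}-s}{s}=(1+o(1))\frac{w^2}{4\ln n}$$

in probability. □

## 6 Consequences for the algorithm

Consider the algorithm of [8] in real arithmetic on a Gaussian matrix. We omit its column removal step, since a feasible Gaussian problem almost surely has a positive solution.

**Corollary 6.1.** *In the range (3), the probability that (1) is feasible and the algorithm rescales at least once is at most $(\frac52+o(1))\beta\ln n$. It is $O(\ln n/\sqrt n)$ uniformly over $1\le m<n$. The same holds if the vNP is replaced by any procedure that rescales only after finding a valid bound $d_j\le\frac12$.*

*Proof.* The first rescaling requires $\sigma\le\frac12$. Apply Theorem 5.1 and let $\theta\downarrow\frac12$. □

Hence declaring infeasibility at the first such bound gives a wrong answer with probability $O(\ln n/\sqrt n)$. By the lower bound in Theorem 5.1, the constant $\frac52$ is best possible for a guarantee that covers all valid procedures. We do not claim that the vNP itself attains it.

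The accumulated rescaling factor of column $j$ is a valid bound for (2), so it is at least $\sigma_j$. Moreover, $\sigma(A_m)\ge\sigma(A_{m^*})$ for $m\le m^*$. By Theorem 5.3(b), with probability tending to 1, none of the feasible problems $A_1,\dots,A_{m^*}$ allows a column to be halved more than $(1+o(1))\log_2\ln n$ times.

The row space of $A$ is also uniformly distributed, and $\beta$ is unchanged when $m$ is replaced by $n-m$. Almost surely, exactly one of the null space and the row space contains a nonzero nonnegative vector. Let $\bar\sigma$ be the value of $\sigma$ for that subspace. This is the condition measure of the pair of alternative problems in [11]. For even $n$ and $m=n/2$, Theorems 5.1 and 5.2 give

$$\mathbb P(\bar\sigma\ne1)=(12+o(1))\sqrt{\frac{2}{\pi n}}\,\ln n,\qquad\mathbb E\ln(1/\bar\sigma)=(10+o(1))\sqrt{\frac{2}{\pi n}}\,\ln n.$$

So a large Gaussian instance at the feasibility threshold usually has the best possible value of this measure. Testing the effect of rescaling on large feasible problems calls for other instances, and Theorem 5.3 supplies them: add Gaussian rows until feasibility is lost, and remove the last one.

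All our results are asymptotic and assume Gaussian entries. The experiments in [8] draw entries from $[-100,100]$, a case that our proofs do not cover. At their largest size, $n=2000$, the leading term in Corollary 6.1 is still about $0.34$.
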